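# Estimating Heterogeneous Treatment Effects without Overlap: The Exact Price of Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between covariates and treatment measures selection bias on any treatment space, but existing bounds do not say what this bias costs. We determine the cost for outcome models with interactions of order at most $\ell$ among $d$ covariates. As $d\to\infty$, a large observational study with mutual information at most $ud$ replaces all but a fraction $1-R(u)^\ell$ of a randomized trial, and in the worst case no more. Here $R$ is a rate-distortion function of a single covariate. No overlap is assumed, and the assignment may be deterministic and aligned with the outcome. We also give a spectral algorithm whose trial size, for linear heads, does not grow with $d$. With no trial at all, we find the exact worst-case Bayes risk under wide-network priors with binary inputs. Under such priors, selection bias is asymptotically free at $o(d)$ nats for binary covariates and at $o(d\log d)$ nats for continuous ones, and both thresholds are sharp. The main tool is an eigenvalue inequality for the moment matrices of an arbitrary distribution.

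## 1. Introduction

Heterogeneous treatment effects (HTE) guide decisions in medicine, economics and online platforms. In these fields observational records are plentiful and randomized trials are expensive. Covariates are numerous, and a treatment is often a dose or a bundle of actions.

In the Neyman-Rubin model, each record shows the outcome of one treatment, chosen in a way that depends on the covariates. The usual protection against this *selection bias* is overlap: every treatment must be possible for every individual. Uniform overlap is very restrictive in high dimension (D'Amour et al., 2021), and overlap fails outright under rule-based assignment (Du et al., 2026).

Guo et al. (2023) proposed the mutual information $\mathrm{MI}(\mathbf X;T)$ as a measure of selection bias for general treatment spaces. For outcomes and predictions bounded by $B$, and in the notation of Section 2, they showed that

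$$\epsilon_{\rm PEHE}[f]\le\frac{1}{\pi(1-\pi)}\Big(4B^2\sqrt{2\,\mathrm{MI}(\mathbf X;T)}+\epsilon_{\rm F}[f]\Big).\tag{1}$$

This leaves two gaps. First, the information term does not shrink with more data, and (1) is no better than the trivial bound $16B^2$ once the information reaches half a nat. Second, no matching lower bound says what a given amount of information costs. The answer must involve the outcome model, because a deterministic binary assignment carries at most one bit yet conceals one potential outcome at every covariate value.

We close both gaps for models with interactions of bounded order. Mutual information controls the *number of directions* of the model that the study cannot estimate, and the relevant scale is information per covariate. For independent fair binary covariates with entropy $H(\mathbf X)$, the worst-case fraction of such directions is asymptotically

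$$1-\Big(1-\frac{\mathrm{MI}(\mathbf X;T)}{H(\mathbf X)}\Big)^{\ell}.\tag{2}$$

The contributions are as follows.

- We find the exact worst-case fraction of a randomized trial that an observational study cannot replace, for dependent covariates and arbitrary treatment spaces (Theorem 3.2). The proof rests on a spectral inequality valid for every distribution (Theorem 3.5).
- We give an algorithm with a finite-sample bound in which mutual information is divided by the trial size (Theorem 4.1).
- We determine the price of selection bias under Gaussian process priors when no trial is available (Theorem 4.3).

## 2. Preliminaries

The covariates are $\mathbf X=(X_1,\dots,X_d)\in\Omega^d$, where $\Omega$ is a compact metric space. The treatment $T$ lies in a standard Borel space. Write $m(\mathbf x,t)=\mathbb E[Y_t\mid\mathbf X=\mathbf x]$. An observational unit has $(\mathbf X,T)\sim\mu_{\mathbf X,T}$, and a trial unit has $(\mathbf X,T)\sim\mu_{\mathbf X}\otimes\mu_T$. Logarithms are natural.

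**Definition 2.1.** For a predictor $f$ put $e=f-m$. The factual error is $\epsilon_{\rm F}[f]=\mathbb E_{\mu_{\mathbf X,T}}e^2$. For independent $\mathbf X\sim\mu_{\mathbf X}$ and $T,T'\sim\mu_T$, the counterfactual and pairwise effect errors are

$$\epsilon_{\rm CF}[f]=\mathbb E\,e(\mathbf X,T)^2,\qquad \epsilon_{\rm pair}[f]=\tfrac12\mathbb E\big(e(\mathbf X,T)-e(\mathbf X,T')\big)^2 .$$

If there is a control $0$ with $\pi=\mathbb P[T\ne0]\in(0,1)$, the generalized PEHE of Guo et al. is $\epsilon_{\rm PEHE}[f]=\mathbb E[(e(\mathbf X,T)-e(\mathbf X,0))^2\mid T\neq0]$, again with $\mathbf X$ and $T$ independent. These errors satisfy $\pi(1-\pi)\epsilon_{\rm PEHE}\le\epsilon_{\rm pair}\le\epsilon_{\rm CF}$.

**Assumption 2.2** (Ignorability). We observe $Y=Y_T$, and the potential outcomes are independent of $T$ given $\mathbf X$. Overlap is not assumed.

**Definition 2.3** (Interaction model). Fix $\ell\ge1$, $b\ge1$ and continuous features $F=(F_1,\dots,F_s):\Omega\to[-b,b]^s$, such as powers, splines or category indicators. A *monomial of order $k$* is a product $F_{a_1}(x_{i_1})\cdots F_{a_k}(x_{i_k})$ with $i_1<\dots<i_k$. There are $N_k=s^k\binom dk$ of them. Put $N=\sum_{k\le \ell}N_k$.

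Let $\psi_0=1,\psi_1,\dots,\psi_K$ be orthonormal in $L^2(\mu_T)$, with $K\ge1$. The model $\mathcal F_\ell$ is spanned by the $M=(K+1)N$ products of some $\psi_j(t)$ with a monomial of order at most $\ell$. Its *coherence* is
$$w=\operatorname*{ess\,sup}_t\frac1K\sum_{j=1}^K\psi_j(t)^2 .$$
For a law $\nu$ on $\Omega^d$, let $G(\nu)$ and $G^{(k)}(\nu)$ be the Gram matrices in $L^2(\nu)$ of the monomials of order at most $\ell$ and exactly $k$, respectively.

Equally likely arms with one head per arm give $w=1$. So do parities of a uniform binary treatment vector.

**Assumption 2.4** (Covariates). There is a fixed weakly compact set $\mathcal P$ of laws on $\Omega$, each with $\operatorname{Cov}_P(F)$ nonsingular, that almost surely contains the conditional law of each $X_i$ given $X_{<i}$.

A singleton $\mathcal P$ gives i.i.d. covariates. Larger sets allow dependence. One example is all binary covariate laws whose conditional probabilities stay in a fixed compact subinterval of $(0,1)$.

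To measure what a study is worth, suppose that $m\in\mathcal F_\ell$ and that $Y-m(\mathbf X,T)$ is independent $\mathcal N(0,\sigma^2)$ noise. Pool $n_R$ trial units with $cn_R$ observational units. Put $G_{\mathbf X}=G(\mu_{\mathbf X})$, $G_t=G(\mu_{\mathbf X|T=t})$, $\psi=(\psi_0,\dots,\psi_K)^\top$ and $L=\operatorname{diag}(0,1,\dots,1)\otimes G_{\mathbf X}$.

Given a design of full rank, least squares is minimax for $\epsilon_{\rm pair}$. Its risk at every $m$ is $\sigma^2\operatorname{tr}(LS^{-1})$, where $S$ is the unnormalized pooled Gram matrix. By the law of large numbers, $n_R$ times this risk tends to $\sigma^2KN$ times the following quantity.

**Definition 2.5.** The *trial fraction* is

$$\mathrm{TF}_c=\frac1{KN}\operatorname{tr}\Big(L\,\big(\mathbb E\big[\psi(T)\psi(T)^\top\otimes(G_{\mathbf X}+cG_T)\big]\big)^{-1}\Big).\tag{3}$$

*Remark 2.6.* Since $\mathrm{TF}_0=1$, the pooled design matches a stand-alone trial while using only the fraction $\mathrm{TF}_c$ of its randomized units. The risk does not depend on $m$, so the assignment rule may be aligned with $m$ in any way.

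## 3. The Price of Mutual Information for HTE

The answer is expressed through an optimization over a single covariate. For a law $Q$ on $\Omega$, let $\operatorname{rk}(Q)$ be the rank of $\operatorname{Cov}_Q(F)$, and let $\operatorname{rk}_\eta(Q)$ be the number of its eigenvalues that exceed $\eta$.

**Definition 3.1.** The *rank function* is

$$R(u)=\inf\Big\{\tfrac1s\,\mathbb E\operatorname{rk}(Q):\ P\in\mathcal P,\ \ \mathbb E[Q\mid P]=P,\ \ \mathbb E\,\mathrm{KL}(Q\|P)\le u\Big\},\tag{4}$$

where the infimum is over random pairs $(P,Q)$ of laws on $\Omega$.

For i.i.d. covariates, $sR(u)$ is the least expected rank of $\operatorname{Cov}(F(X_1)\mid V)$ over all $V$ with $\mathrm{MI}(X_1;V)\le u$.

**Theorem 3.2** (Exact Price). *Fix $F$, $\mathcal P$, $\ell$ and $u\ge0$. Let $\mathrm{TF}_{c,d}(u)$ be the supremum of $\mathrm{TF}_c$ over all covariate laws satisfying Assumption 2.4, all treatment spaces, all treatment features with $w=1$, and all assignments with $\mathrm{MI}(\mathbf X;T)\le ud$. Then*

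$$\lim_{c\to\infty}\ \limsup_{d\to\infty}\ \mathrm{TF}_{c,d}(u)=1-R(u)^\ell,\tag{5}$$

*and $\liminf_{d}\mathrm{TF}_{c,d}(u)\ge1-R(u)^\ell$ for every $c$. If coherence up to $w$ is allowed, the left side of (5) is at most $w(1-R(u)^\ell)$.*

*Proof.* See Appendix A.1. □

*Remark 3.3.* The order of the limits matters. To come within $\delta$ of the optimum, the observational sample needs to exceed the trial only by a factor independent of $d$ and $K$. This holds even when the density ratio between $\mu_{\mathbf X,T}$ and $\mu_{\mathbf X}\otimes\mu_T$ is exponential in $d$, and each treatment is observed on an exponentially small part of the population.

**Corollary 3.4** (Sublinear Information Is Free). *If $w$ is bounded and $\mathrm{MI}(\mathbf X;T)=o(d)$, then $\lim_c\limsup_d\mathrm{TF}_c=0$. The information condition holds for every assignment among $e^{o(d)}$ treatments, including deterministic ones.*

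The theorem follows from an inequality that assumes nothing about the distribution. For a law $\nu$ on $\Omega^d$, let $\nu_i$ be the conditional law of $x_i$ given $x_{<i}$. Define the *local rank*

$$r_\eta(\nu)=\frac1{sd}\sum_{i=1}^d\mathbb E_\nu\operatorname{rk}_\eta(\nu_i)\in[0,1].$$

**Theorem 3.5** (Tensorization of Local Rank). *For all $k,s,b$ and $\delta>0$ there is a constant $C$ with the following property. If $0<\eta\le\frac12$ and $d\ge\eta^{-C}$, then for every law $\nu$ on $\Omega^d$ the matrix $G^{(k)}(\nu)$ has at least*
$$\big(r_\eta(\nu)^k-\delta\big)N_k$$
*eigenvalues that are at least $\eta^C$.*

*Proof.* See Appendix A.2. □

*Remark 3.6.* The eigenvalue threshold does not depend on $d$. This is what turns a statement about identification into a statement about sample size.

## 4. Learning Algorithms without Overlap

### 4.1. Learning with a Small Trial

Theorem 3.2 concerns large trials. The next algorithm also works when the trial has far fewer units than the model has parameters. Let $\Phi(\mathbf x,t)\in\mathbb R^M$ list the basis of $\mathcal F_\ell$.

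We use the estimator of Forster and Warmuth (2002), which shrinks the least squares prediction according to the leverage of the query point. Given $n_R$ i.i.d. samples with $|Y|\le B$ and a linear space of functions of dimension $r$, its expected squared loss exceeds the best loss in that space by at most $2B^2r/n_R$. This holds for every distribution.

**Algorithm 1** Spectral completion of an observational study.

1. From the $n$ observational units, form $\widehat G=\frac1n\sum_i\Phi_i\Phi_i^\top$.
2. Let $\widehat H$ be the span of the eigenvectors of $\widehat G$ with eigenvalue below $1/8$.
3. On the same units, compute the least squares coefficient $\widehat\beta$ within $\widehat H^\perp$.
4. On the trial, return the Forster–Warmuth estimator $\widehat f$ for the space $\{v\cdot\Phi: v\in\widehat H+\mathbb R\widehat\beta\}$.

**Theorem 4.1** (Finite-Sample Bound). *Suppose that $|Y|\le B$, and that given $X_{<i}$ each $F(X_i)$ has mean zero and identity covariance. There is $C=C(\ell,s,b)$ such that for every treatment space, assignment and response $m$, all $n\ge CwM\log M$ and all $n_R\ge1$,*

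$$\mathbb E\,\epsilon_{\rm CF}[\widehat f]\le\inf_{f\in\mathcal F_\ell}\big(2\epsilon_{\rm CF}[f]+16\epsilon_{\rm F}[f]\big)+\frac{16B^2M}{n}+\frac{B^2}{n_R}\Big(4+CwM\,\frac{\mathrm{MI}(\mathbf X;T)}{d}\Big).\tag{6}$$

*Proof.* See Appendix A.3. □

*Remark 4.2.* For i.i.d. covariates the moment condition is a normalization of $F$. For $\ell=1$ the last term is $O(B^2(1+wK\,\mathrm{MI})/n_R)$, with no dependence on $d$. The algorithm estimates neither propensities nor mutual information. The proof also applies when the model is built on a fixed representation $\phi(\mathbf X)$ that meets the moment condition, with $\mathrm{MI}(\phi(\mathbf X);T)$ in (6). Information discarded by $\phi$ is then charged to the first term.

### 4.2. Learning without a Trial

Let $T=0$ with a fixed probability $1-\pi\in(0,1)$. Otherwise let $T$ be an active treatment described by $U\in[-b,b]^p$, with law $\mu_U$ and $p=O(d)$. The case $p=0$ is a binary treatment. Take $\Omega=[-b,b]$, and put $D=d+p$, $Z=(\mathbf X,U)$ and $\mu=\mu_{\mathbf X}\otimes\mu_U$.

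The control and active responses are independent centered Gaussian processes, drawn independently of the design. Their covariances are $\kappa(\mathbf x\cdot\mathbf x'/d)$ and $\kappa(z\cdot z'/D)$, where
$$\kappa(y)=\sum_{k\ge0}a_ky^k,\qquad a_k\ge0,\qquad\kappa(b^2)<\infty .$$
On binary inputs, infinitely wide fully connected networks have priors of this form (Daniely et al., 2016; Lee et al., 2018).

We observe $n=\lfloor d^\lambda\rfloor$ units with $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ and $\ell<\lambda<\ell+1$. Let $\mathcal E_d$ be the Bayes risk in $\epsilon_{\rm PEHE}$. It is attained by the posterior mean, which is unweighted kernel ridge regression in each arm. Put $\mathcal E^*=2\sum_{k>\ell}a_k$.

**Theorem 4.3** (Learning Curves under Selection).

*(a) Let $\mu$ be uniform on $\{\pm1\}^D$, and let $\mathrm{MI}(\mathbf X;T)\le\iota\,\pi D\log2$ for a fixed $\iota\in[0,1]$. Then*

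$$\mathcal E^*\le\liminf_d\mathcal E_d\le\limsup_d\mathcal E_d\le\mathcal E^*+\sum_{k=1}^\ell a_k\big(1-(1-\iota)^k\big).\tag{7}$$

*If $\iota D\le\min(d,p)$, some assignment attains the upper bound.*

*(b) Suppose that under $\mu$ each coordinate, given the earlier ones, has mean $0$, variance $1$ and density bounded by a constant. If $\mathrm{MI}(\mathbf X;T)=o(d\log d)$, then $\mathcal E_d\to\mathcal E^*$.*

*Conversely, let $p=d$, let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^D$, and suppose $a_1+\dots+a_\ell>0$. For every $\varepsilon>0$, some assignment with $\mathrm{MI}(\mathbf X;T)\le\varepsilon d\log d$ has $\liminf_d\mathcal E_d>\mathcal E^*$.*

*Proof.* See Appendix A.4. □

*Remark 4.4.* Zero information corresponds to a randomized trial of the same size, so $\mathcal E^*$ is the limiting risk of that trial. In (a), no assignment has information above $\pi\min(d,p)\log2+\log2$. The formula is therefore exact over the whole feasible range.

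## 5. Examples

*Table 1.* The rank function. The worst-case trial fraction is $1-R(u)^\ell$.

| Covariates | Features | $R(u)$ |
|---|---|---|
| Independent fair signs | $x$ | $(1-u/\log2)_+$ |
| Dependent signs, conditional probabilities at most $e^{-h}$ | $x$ | at least $1-u/h$ |
| Independent, uniform on $q$ categories | $q-1$ indicators | linear interpolation of the points $\big(\log\frac qj,\frac{j-1}{q-1}\big)$, $1\le j\le q$, and $0$ beyond $\log q$ |
| Bounded conditional densities on an interval | $x,\dots,x^s$ | $1$ |

**Binary covariates.** Rank zero means that $Q$ is a point mass. This costs $\log2$ nats in the first row and at least $h$ in the second. Revealing a fair sign with probability $\min(1,u/\log2)$ attains the first bound, which gives (2). For example, with pairwise interactions and a treatment that reveals 10% of the covariate entropy, the worst case requires 19% of the trial.

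**Categorical covariates.** A law supported on $j$ categories has rank $j-1$ and costs at least $\log(q/j)$. The interpolant is convex, so Jensen's inequality shows that it is a lower bound. It is attained by revealing a random $j$-set that contains the category, and mixing over $j$. As $q\to\infty$ the price tends to $1-e^{-\ell u}$.

**Continuous covariates.** A law at finite divergence from a density has infinite support, so the powers have full rank. Polynomial models therefore pay nothing in (5), even when the information is proportional to $d$.

**Models of polynomial size.** The lower bound in Appendix A.1 uses very many treatment features, but polynomially many come arbitrarily close to (2). Let $T=(X_1,\dots,X_r)$ with $r=\lfloor\iota d\rfloor$ and $\iota>0$. Let $\psi_1,\dots,\psi_K$ be the parities of $T$ of a fixed degree $g$.

On observational data every basis function is a parity of $\mathbf X$. Only $o(KN)$ parities have degree below $\ell+g$. Basis functions of full degree whose monomial meets the first $r$ coordinates coincide in groups of at least $g+1$. The observational Gram matrix thus has rank at most $KN((1-\iota)^\ell+\frac1{g+1}+o(1))$. The trace in (3) is at least $KN$ minus this rank, so
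$$\mathrm{TF}_c\ge1-(1-\iota)^\ell-\tfrac1{g+1}-o(1).$$

## 6. Related Work

**Bounds for HTE.** Shalit et al. (2017) and Guo et al. (2023) bound the effect error by the factual error plus an imbalance term. Clivio et al. (2026) seek representations with better overlap. Kallus et al. (2018) use a trial to correct hidden confounding, and Du et al. (2026) combine the two data sources under structural non-overlap. These works do not determine the trial size needed at a given level of selection bias.

**Transfer and learning curves.** Kalavasis et al. (2024) transfer the squared error of degree-$\ell$ polynomials from $\nu$ to a log-concave $\mu$ at a factor of order $\|d\nu/d\mu\|_\infty^{2\ell}$. This controls every direction, but the factor is at least $e^{2\ell\,\mathrm{KL}(\nu\|\mu)}$. Theorem 3.5 controls a sharp fraction of the directions at a cost independent of dimension. Polynomial plateaus of kernel learning curves without shift are due to Ghorbani et al. (2021). Work on shift treats controlled likelihood ratios (Ma et al., 2023), Gaussian designs (Tripuraneni et al., 2021) and held-out parts of the cube (Abbe et al., 2023). Theorem 4.3 restricts the assignment only through its information and its marginals.

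**Ranks of moment matrices.** The closest mathematical results bound Hilbert functions (Wei, 1991; Keevash and Sudakov, 2005; Golovnev et al., 2024). On any $2^r$ points of the cube, polynomials of degree at most $k$ span at least $\sum_{j\le k}\binom rj$ dimensions. This is a rank analogue of (2). It does not bound the nonzero eigenvalues, so it gives no sample size.

**Borrowed techniques.** Our ordering of monomials is modeled on leading-term arguments for Hilbert functions. Combining the chain rule with Pinsker's inequality follows Marton (1986); see also Impagliazzo et al. (2014). The reduction to a single coordinate is the standard converse argument of rate-distortion theory.

## 7. Discussion

**Assumptions.** The interaction order is fixed, hidden confounding is excluded, and the trial samples the same population as the study. Theorems 3.2 and 4.1 allow any alignment between assignment and outcome. Theorem 4.3 does not, since its prior is independent of the design. That is a substantive assumption in high dimension (Linero, 2024).

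**Constants and open cases.** The proof of (5) requires a ratio $c$ that grows quickly as the tolerance shrinks. The exact price at finite $c$ remains open. So does the exact price for continuous covariates at information of order $d\log d$.

## 8. Conclusion

In interaction models, mutual information determines the worst-case share of a randomized trial that observational data cannot replace. That share depends on the information per covariate. It can vanish even when overlap fails everywhere.

## A. Mathematical Proofs

We write $e_k$ for the $k$th elementary symmetric polynomial, with $e_0=1$.

### A.1. Proof of Theorem 3.2 and Corollary 3.4

Define $R_\eta$ by (4) with $\operatorname{rk}_\eta$ in place of $\operatorname{rk}$.

**Lemma A.1.** *If $u_j\to u$ and $\eta_j\downarrow0$, then $\liminf_j R_{\eta_j}(u_j)\ge R(u)$. The function $R$ is continuous on $[0,\infty)$, and $R(0)=1$.*

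*Proof.* Take nearly optimal pairs $(P_j,Q_j)$. They lie in a compact metric space, so along a subsequence attaining the lower limit they converge in law to some $(P,Q)$.

The mean constraint says that $\mathbb E[(\int f\,dQ-\int f\,dP)\,g(P)]=0$ for all continuous $f$ and $g$, so it passes to the limit. The divergence is jointly lower semicontinuous, so $\mathbb E\,\mathrm{KL}(Q\|P)\le u$. For fixed $\eta$, the function $\operatorname{rk}_\eta$ is lower semicontinuous, and hence $\liminf_j\mathbb E\operatorname{rk}_{\eta_j}(Q_j)\ge\mathbb E\operatorname{rk}_\eta(Q)$. Letting $\eta\downarrow0$ proves the first claim.

Since $R\ge R_\eta$, it follows that $R$ is lower semicontinuous. It is also nonincreasing, and convex because pairs can be mixed. Hence it is continuous. At $u=0$ we must have $Q=P$, which has full rank. □

The matrix $G_{\mathbf X}$ is positive definite. Indeed, a nonconstant combination of monomials with last coordinate $i$ has the form $v(x_{<i})\cdot F(x_i)+v_0(x_{<i})$. By induction $v\ne0$ with positive probability, and on that event the conditional variance is positive.

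**Reduction to single treatments.** Put $A_t=G_{\mathbf X}+cG_t$. Since $\mathbb E\psi\psi^\top=I$, the matrix

$$\begin{pmatrix}\mathbb E[\psi\psi^\top\otimes A_T]&I\\ I&\mathbb E[\psi\psi^\top\otimes A_T^{-1}]\end{pmatrix}$$

is an average of positive semidefinite matrices. Its Schur complement gives $(\mathbb E[\psi\psi^\top\otimes A_T])^{-1}\preceq\mathbb E[\psi\psi^\top\otimes A_T^{-1}]$. Therefore

$$\mathrm{TF}_c\le\frac wN\,\mathbb E\operatorname{tr}(G_{\mathbf X}A_T^{-1}).\tag{8}$$

If $T$ is uniform on $K+1$ points, the vectors $\psi(t)/\sqrt{K+1}$ form an orthonormal basis in which both averages are block diagonal. In that case $w=1$ and (8) is an equality.

**Upper bound.** Fix $\delta>0$ and $\eta\in(0,\frac12]$, and let $\theta=\eta^C$ be given by Theorem 3.5 with $k=\ell$. Let $\Pi_t$ project onto the eigenvectors of $G_t$ with eigenvalue below $\theta$, and put $A'_t=A_t+c\theta\Pi_t\succeq c\theta I$. The matrix $A_t^{-1}-A_t'^{-1}$ is positive semidefinite, has rank at most $\operatorname{rank}\Pi_t$, and is at most $G_{\mathbf X}^{-1}$. Thus

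$$\operatorname{tr}(G_{\mathbf X}A_t^{-1})\le\operatorname{rank}\Pi_t+\frac{b^{2\ell}N}{c\theta}.$$

The matrix $G^{(\ell)}(\mu_{\mathbf X|T=t})$ is a principal submatrix of $G_t$, and $N_\ell/N\to1$. By interlacing and Theorem 3.5, for large $d$ and all $t$,

$$\operatorname{rank}\Pi_t\le\big(1-r_\eta(\mu_{\mathbf X|T=t})^\ell+2\delta\big)N.$$

Now choose $i$ uniformly from $\{1,\dots,d\}$. Let $P$ be the law of $X_i$ given $X_{<i}$, and let $Q$ be its law given $(T,X_{<i})$. The tower property gives $\mathbb E[Q\mid P]=P$. The chain rule gives $\mathbb E\,\mathrm{KL}(Q\|P)=\mathrm{MI}(\mathbf X;T)/d\le u$. Hence $\mathbb E\,r_\eta(\mu_{\mathbf X|T})\ge R_\eta(u)$. Jensen's inequality and (8) yield

$$\mathrm{TF}_c\le w\Big(1-R_\eta(u)^\ell+2\delta+\frac{b^{2\ell}}{c\theta}\Big)$$

for large $d$, uniformly over studies. Let $c\to\infty$ and then $\delta,\eta\to0$, using Lemma A.1. This proves the upper bound. Letting $u\downarrow0$ gives Corollary 3.4, whose last sentence holds because $\mathrm{MI}(\mathbf X;T)\le H(T)$.

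**Lower bound.** The case $u=0$ is trivial. For $u>0$, continuity of $R$ gives a pair in (4) with $\mathbb E\,\mathrm{KL}(Q\|P)<u$ and $\mathbb E\operatorname{rk}(Q)\le s(R(u)+\delta)$.

Draw independent copies $P_1,\dots,P_d$ of $P$, and let $Q_i$ have the conditional law of $Q$ given $P=P_i$. By the law of large numbers, for large $d$ we can fix the $P_i$ so that

$$\mathbb EQ_i=P_i,\qquad\sum_i\mathbb E\,\mathrm{KL}(Q_i\|P_i)\le ud,\qquad\sum_i\mathbb E\operatorname{rk}(Q_i)\le sd\,(R(u)+2\delta).$$

Realize the $Q_i$ as independent measurable functions of a uniform $T\in[0,1]$. Given $T$, draw $\mathbf X\sim\bigotimes_iQ_i$. Then $\mu_{\mathbf X}=\bigotimes_iP_i$ and $\mathrm{MI}(\mathbf X;T)\le ud$.

Under $Q_i$, the features lie in the span of $1$ and $\operatorname{rk}(Q_i)$ other functions. By independence,

$$\mathbb E\operatorname{rank}G_T\le\sum_{k\le\ell}\mathbb E\,e_k(\operatorname{rk}Q_1,\dots,\operatorname{rk}Q_d)\le\sum_{k\le\ell}\frac{(sd)^k(R(u)+2\delta)^k}{k!}.$$

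Also $\operatorname{tr}(G_{\mathbf X}A_t^{-1})\ge N-\operatorname{rank}G_t$. It follows that

$$\tfrac1N\mathbb E\operatorname{tr}(G_{\mathbf X}A_T^{-1})\ge1-(R(u)+2\delta)^\ell-o(1).\tag{9}$$

Finally, replace $T$ by its first $g$ binary digits and take $K+1=2^g$. This does not increase the information, and it makes (8) an equality with $w=1$. As $g\to\infty$, the conditional Gram matrices converge to $G_T$ by martingale convergence. By bounded convergence, $\mathrm{TF}_c$ tends to the left side of (9). Since $\delta$ is arbitrary, the lower bound follows. □

### A.2. Proof of Theorem 3.5

We build a long list of monomials, each far from the span of its predecessors. The construction conditions on events repeatedly, so we first find an event within which such conditioning preserves local rank. The case $k=0$ is trivial, so assume $k\ge1$.

**Step 1: Fixing the rank profile.** Let $J\ge2$ be an integer, chosen later in terms of $k$ and $\delta$. Split the coordinates into consecutive blocks $I_1,\dots,I_J$ of size at most $d/J+1$. Let $q_j(\mathbf x)$ be $\frac1{s|I_j|}\sum_{i\in I_j}\operatorname{rk}_\eta(\nu_i)$, rounded down to a multiple of $1/J$.

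The variable $\bar q=\sum_j|I_j|q_j/d$ lies in $[0,1]$ and has mean at least $r_\eta(\nu)-1/J$. It is therefore at least $r_\eta(\nu)-2/J$ with probability at least $1/J$. The vector $(q_j)$ takes at most $(J+1)^J$ values. Hence there is an event $E$ on which all the $q_j$ are constant, with

$$\nu(E)\ge(J+1)^{-J-1},\qquad\bar q\ge r_\eta(\nu)-2/J .$$

From now on $q_j$ denotes the value on $E$. Put $\rho=2^{-s}/J$. For $0\le h\le k$, let $\mathcal A_h$ be the set of laws $\nu(\cdot\mid E')$ with $E'\subseteq E$ and $\nu(E')\ge\rho^{k-h}\nu(E)$. Each $\mathcal A_h$ is contained in $\mathcal A_0$.

**Step 2: Stability under conditioning.** Let $\alpha\in\mathcal A_0$. The chain rule and Pinsker's inequality give

$$\sum_i\mathbb E_\alpha\mathrm{TV}(\alpha_i,\nu_i)^2\le\tfrac12\mathrm{KL}(\alpha\|\nu)\le\tfrac12\log\big(\rho^{-k}(J+1)^{J+1}\big).$$

The covariance matrices of $F$ under two laws differ in operator norm by at most $6sb^2$ times the total variation distance. By Weyl's inequality, $\operatorname{rk}_{\eta/2}(\alpha_i)\ge\operatorname{rk}_\eta(\nu_i)$ unless $\mathrm{TV}(\alpha_i,\nu_i)>\eta/(12sb^2)$. Since $\alpha$ is supported on $E$, Markov's inequality gives

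$$\sum_{i\in I_j}\mathbb E_\alpha\operatorname{rk}_{\eta/2}(\alpha_i)\ge s|I_j|q_j-C_1\eta^{-2},\qquad C_1=C_1(k,s,b,J).\tag{10}$$

**Step 3: Selecting features.** Suppose $\operatorname{Cov}_Q(F)$ has $r$ eigenvalues above $\eta/2$. Its principal $r\times r$ minors sum to at least $(\eta/2)^r$, so one of them is at least $2^{-s}(\eta/2)^r$. All eigenvalues are at most $sb^2$. The corresponding submatrix therefore has all its eigenvalues at least
$$\eta'=\big(\eta/(4sb^2)\big)^s .$$

Apply this to $Q=\alpha_i$. We obtain a subset of $\{1,\dots,s\}$ of size $\operatorname{rk}_{\eta/2}(\alpha_i)$ that depends measurably on $x_{<i}$. Among the subsets that occur with $\alpha$-probability at least $\rho$, let $S_i$ be a largest one, and let $E_i$ be the event that it occurs. Both depend on $\alpha$.

The rarer subsets have total probability at most $1/J$. Hence $|S_i|\ge\mathbb E_\alpha\operatorname{rk}_{\eta/2}(\alpha_i)-s/J$. By (10),

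$$\sum_{i\in I_j}|S_i|\ge y_j:=\big(s|I_j|(q_j-1/J)-C_1\eta^{-2}\big)_+ .\tag{11}$$

The numbers $y_j$ do not depend on $\alpha$.

**Step 4: Building the list.** We prove the following claim by induction on $h$.

*For $\alpha\in\mathcal A_h$ and $0\le j\le J$, there is a list of at least $e_h(y_1,\dots,y_j)$ monomials of order $h$ in the coordinates $I_1\cup\dots\cup I_j$, each at squared $L^2(\alpha)$ distance at least $(\rho\eta')^h$ from the span of its predecessors.*

For $h=0$, take the constant $1$.

Let $h\ge1$. For $j'\le j$ and $i\in I_{j'}$, the law $\alpha(\cdot\mid E_i)$ belongs to $\mathcal A_{h-1}$. Let $\mathcal L_i$ be its list of order $h-1$ on the first $j'-1$ blocks. List all products $F_a(x_i)\chi$ with $a\in S_i$ and $\chi\in\mathcal L_i$. Order them by $i$, then by the position of $\chi$ in $\mathcal L_i$, then by $a$. They are distinct, and by (11) their number is at least

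$$\sum_{j'\le j}y_{j'}\,e_{h-1}(y_1,\dots,y_{j'-1})=e_h(y_1,\dots,y_j).$$

Subtract any combination of predecessors from $F_a(x_i)\chi$. The result has the form

$$v_0(x_{<i})+\sum_{a'\in S_i}v_{a'}(x_{<i})F_{a'}(x_i),$$

where $v_a$ is $\chi$ minus a combination of its predecessors in $\mathcal L_i$. On $E_i$, the conditional variance of this expression given $x_{<i}$ is at least $\eta'v_a^2$. Its second moment under $\alpha$ is therefore at least

$$\eta'\,\alpha(E_i)\,\mathbb E_{\alpha(\cdot|E_i)}v_a^2\ge(\rho\eta')^h .$$

This proves the claim.

Apply the claim with $h=k$, $j=J$ and $\alpha=\nu(\cdot\mid E)$, and call the resulting list $\mathcal L$. Under $\nu$, its squared distances are at least $\gamma=(J+1)^{-J-1}(\rho\eta')^k$.

To count $\mathcal L$, note that $y_j\le s(d/J+1)$ and

$$sd\ge\sum_jy_j\ge sd\,\big(r_\eta(\nu)-3/J\big)-JC_1\eta^{-2}.$$

Removing the terms with a repeated index from $(\sum_jy_j)^k$ gives

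$$k!\,e_k(y)\ge\Big(\sum_jy_j\Big)^k-k^2(sd)^{k-1}\max_jy_j .$$

Choose $J$ large and then $C$ large. For $d\ge\eta^{-C}$ we obtain $|\mathcal L|\ge(r_\eta(\nu)^k-\delta/2)N_k$.

**Step 5: From distances to eigenvalues.** The Gram matrix of $\mathcal L$ has determinant at least $\gamma^{|\mathcal L|}$ and trace at most $b^{2k}|\mathcal L|$. Suppose that $r$ of its eigenvalues are below $\eta^C$. Using $\log x\le x$ on the others,

$$|\mathcal L|\log\gamma\le-rC\log(1/\eta)+b^{2k}|\mathcal L| .$$

Since $\eta\le\frac12$, we have $b^{2k}+\log(1/\gamma)\le C_2\log(1/\eta)$ with $C_2=C_2(k,s,b,J)$. Thus $r\le\delta N_k/2$ once $C\ge2C_2/\delta$. The Gram matrix of $\mathcal L$ is a principal submatrix of $G^{(k)}(\nu)$, so interlacing completes the proof. □

### A.3. Proof of Theorem 4.1

Constants $C$ depend only on $\ell,s,b$. Conditioning backwards from the last coordinate shows that the entries of $\Phi$ are orthonormal under $\mu_{\mathbf X}\otimes\mu_T$. We construct a nearby system that is orthonormal under the observational law.

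**An orthonormal surrogate.** Let $\bar F_i$ and $\Sigma_i$ be the mean and covariance of $F(X_i)$ given $(T,X_{<i})$. If $\Sigma_i\succeq I/4$, put $\zeta_i=\Sigma_i^{-1/2}(F(X_i)-\bar F_i)$. Otherwise let $\zeta_i$ be a vector of fresh independent signs. Given $T$ and the past, $\zeta_i$ has mean zero and identity covariance. Also $|\zeta_i|\le C$.

Let $\Xi$ be $\Phi$ with every $F(X_i)$ replaced by $\zeta_i$. The same backward conditioning gives $\mathbb E\,\Xi\Xi^\top=I$. Moreover $|\Xi|^2\le CwM$.

Let $\Delta_i$ be the total variation distance between the laws of $X_i$ given $(T,X_{<i})$ and given $X_{<i}$. Then $|\bar F_i|+\|\Sigma_i-I\|_F\le C\Delta_i$. If $\Sigma_i\succeq I/4$, the conditional mean of $|F(X_i)-\zeta_i|^2$ is
$$|\bar F_i|^2+\|\Sigma_i^{1/2}-I\|_F^2\le C\Delta_i^2 .$$
Otherwise $\Delta_i\ge1/C$, and the bound $C\Delta_i^2$ follows from boundedness. Pinsker's inequality and the chain rule give

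$$\sum_i\mathbb E|F(X_i)-\zeta_i|^2\le C\sum_i\mathrm{MI}(X_i;T\mid X_{<i})=C\,\mathrm{MI}(\mathbf X;T).$$

Each coordinate occurs in at most $\ell N/d$ monomials, and $|\psi|^2\le w(K+1)$. Replacing the factors of each monomial one at a time yields

$$\mathbb E|\Phi-\Xi|^2\le CwM\,\mathrm{MI}(\mathbf X;T)/d .\tag{12}$$

**The dimension of $\widehat H$.** For $n$ i.i.d. vectors in $\mathbb R^M$ with $\mathbb E\,\Xi\Xi^\top=I$ and $|\Xi|^2\le A$, the matrix Chernoff bound (Tropp, 2012) gives $\frac1n\sum_i\Xi_i\Xi_i^\top\succeq I/2$ except with probability $Me^{-n/(8A)}$. By the assumption on $n$, this probability is at most $1/M$.

Outside the exceptional event, every unit vector $v\in\widehat H$ satisfies

$$\frac1n\sum_i\big(v\cdot(\Phi_i-\Xi_i)\big)^2\ge\big(2^{-1/2}-8^{-1/2}\big)^2=\frac18 .$$

Summing over an orthonormal basis of $\widehat H$ gives

$$\mathbb E\dim\widehat H\le1+8\,\mathbb E|\Phi-\Xi|^2 .\tag{13}$$

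**The error.** Fix $f=\beta\cdot\Phi$, and let $\Pi$ project onto $\widehat H^\perp$. Then $\widehat\beta-\Pi\beta$ is the image of the residual vector $(Y_i-f(\mathbf X_i,T_i))_i$ under a matrix that depends only on the design. This matrix has rank at most $M$ and squared norm at most $8/n$. Splitting each residual into $m-f$ and conditionally centered noise gives

$$\mathbb E|\widehat\beta-\Pi\beta|^2\le8\epsilon_{\rm F}[f]+8B^2M/n .$$

The function $(\widehat\beta+(I-\Pi)\beta)\cdot\Phi$ lies in the space of step 4 of the algorithm. By orthonormality, its counterfactual error is at most $2\epsilon_{\rm CF}[f]+2|\widehat\beta-\Pi\beta|^2$. Given the observational data, the Forster–Warmuth estimator adds at most $2B^2(\dim\widehat H+1)/n_R$. Taking expectations and using (12) and (13) proves (6). □

### A.4. Proof of Theorem 4.3

The two responses are independent under the posterior, so $\mathcal E_d$ is the sum of their integrated posterior variances. We treat the active response $g$. Let $\nu$ be the law of $Z$ given $T\ne0$. The chain rule gives $\mathrm{KL}(\nu\|\mu)\le\mathrm{MI}(\mathbf X;T)/\pi$.

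The control response is handled identically, with $p=0$ and a divergence of at most $\log\frac1{1-\pi}$. It contributes $\sum_{k>\ell}a_k+o(1)$. With probability tending to one each arm has a number of units of order $n$, and posterior variances are bounded, so we may assume this.

Under $\mu$ the coordinates are bounded martingale differences with conditional variance one. Hence the multilinear monomials are orthonormal, and $|Z|^2/D\to1$ in probability. The $\mathbf X$-marginal of $\nu$ is at most $\mu_{\mathbf X}/\pi$, and its $U$-marginal is $\mu_U$. Applying Azuma's inequality to each part gives $\mathbb E(Z\cdot z')^{2j}\le C_jD^j$ for every $z'\in[-b,b]^D$, under both $\mu$ and $\nu$.

Put $\kappa_{>k}(y)=\sum_{j>k}a_jy^j$. Since $|\kappa_{>k}(y)|\le\kappa(b^2)|y|^{k+1}$ for $|y|\le b^2$, both laws satisfy

$$\mathbb E\,\kappa_{>k}(Z\cdot z'/D)^2\le CD^{-k-1}.\tag{14}$$

Write $g=\sum_kg_k$, where the $g_k$ are independent with covariances $a_k(z\cdot z'/D)^k$. Let $\chi_k$ be the vector of multilinear monomials of order $k$. Expanding the covariance gives $g_k=\beta_k\cdot\chi_k+\tilde g_k$, where $\beta_k\sim\mathcal N(0,a_kk!D^{-k}I)$. The independent remainder $\tilde g_k$ collects the terms with a repeated index, and it has pointwise variance $O(1/D)$.

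**Local rank.** Take $F(x)=x$. Suppose that every law with variance at most $\eta$ has divergence at least $h(\eta)>0$ from each conditional law $\mu_i$. The chain rule then gives

$$1-r_\eta(\nu)\le\frac{\mathrm{KL}(\nu\|\mu)}{D\,h(\eta)} .\tag{15}$$

In (a) we can take $h(\eta)\to\log2$ as $\eta\to0$. In (b) we can take $h(\eta)=\frac12\log(1/\eta)-O(1)$, because Gaussians maximize entropy at a given variance.

**Upper bound.** Fix $\delta>0$. Let $C_0$ be a constant for Theorem 3.5 that is valid for all $k\le\ell$, and put $\theta=\eta^{C_0}$. For $k\le\ell$, let $G=G^{(k)}(\nu)$, with pseudoinverse $G^+$.

Within the span of the eigenvectors of $G$ with eigenvalue at least $\theta$, let $V_k$ consist of those $v$ for which $(G^+v)\cdot\chi_k$ is $\nu$-orthogonal to all monomials of lower order. This imposes $o(D^k)$ linear conditions. Thus $\dim V_0=1$, and for $k\ge1$,

$$\dim V_k\ge\big(r_\eta(\nu)^k-\delta-o(1)\big)\tbinom Dk .$$

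Let $\Pi_k$ project onto $V_k$, and put $\xi=\Pi_kG^+\chi_k$. Then $\mathbb E_\nu\xi\chi_k^\top=\Pi_k$ and $\mathbb E_\nu\xi\xi^\top\preceq\Pi_k/\theta$.

Let $\widehat\beta_k$ be the average of $Y\xi(Z)$ over the treated units. This estimator uses $\nu$, which is harmless because the posterior mean is at least as good. Its conditional variance given $g$, averaged over the prior, is at most $CD^k/(\theta n)$. Its conditional mean is

$$\Pi_k\beta_k+\mathbb E_\nu\Big[\xi\sum_{j\le k}\tilde g_j\Big]+\mathbb E_\nu\Big[\xi\sum_{j>k}g_j\Big].$$

By Bessel's inequality, the second term has mean square at most $C/(\theta D)$. By Cauchy–Schwarz and (14), the third has mean square

$$\mathbb E_{\nu\otimes\nu}\big[\kappa_{>k}(Z\cdot Z'/D)\,\xi(Z)\cdot\xi(Z')\big]\le CD^{-(k+1)/2}\,\|\mathbb E_\nu\xi\xi^\top\|_F\le\frac{C}{\theta\sqrt D}.$$

Therefore

$$\mathbb E|\widehat\beta_k-\Pi_k\beta_k|^2\le\frac C\theta\big(d^{\ell-\lambda}+d^{-1/2}\big).\tag{16}$$

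The process $g^\circ=\sum_{k\le\ell}(\Pi_k\beta_k)\cdot\chi_k$ is independent of $g-g^\circ$. Hence

$$\mathbb E\|g-g^\circ\|_{L^2(\mu)}^2=\mathbb E_\mu\kappa(|Z|^2/D)-\sum_{k\le\ell}\frac{a_kk!}{D^k}\dim V_k\le\kappa(1)-a_0-\sum_{k=1}^\ell a_k\big(r_\eta(\nu)^k-\delta\big)+o(1).$$

Whenever (16) tends to zero, the predictor $\sum_{k\le\ell}\widehat\beta_k\cdot\chi_k$ satisfies the same bound.

In (a), fix $\eta$ and let $d\to\infty$. Then let $\eta,\delta\to0$, using (15).

In (b), take $\eta=d^{-\gamma}$ with $0<C_0\gamma<\min(\lambda-\ell,\frac12)$. Theorem 3.5 applies, (16) tends to zero, and (15) gives $r_\eta(\nu)\to1$. Then let $\delta\to0$.

**Lower bounds.** For $r\le\min(d,p)$, let $\Pi$ project onto the subspace $W=\{z=(\mathbf x,u):u_i=x_i\text{ for }i\le r\}$. Suppose that $r/D\to\iota$ and that every treated unit satisfies

$$|Z-\Pi Z|^2/D\le Cd^{-2\ell-2}.\tag{17}$$

Reveal to the learner the restriction of $g_{\le\ell}=\sum_{k\le\ell}g_k$ to $W$. This can only lower the Bayes risk. The process $g'=g-g_{\le\ell}\circ\Pi$ is independent of that restriction, since $z\cdot y=\Pi z\cdot y$ for $y\in W$. Its variance at $z$ is

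$$\kappa(|z|^2/D)-\sum_{k\le\ell}a_k(|\Pi z|^2/D)^k .$$

Under $\mu$ we have $|Z-\Pi Z|^2/D=\frac1{2D}\sum_{i\le r}(X_i-U_i)^2\to\iota$ in probability. The $\mu$-average of the variance therefore tends to

$$\sum_{k>\ell}a_k+\sum_{k=1}^\ell a_k\big(1-(1-\iota)^k\big).\tag{18}$$

The data now amount to noisy values of $g'$ at the treated inputs $Z^{(j)}$. They reduce its variance at $z$ by at most $\sigma^{-2}\sum_j\operatorname{Cov}(g'(z),g'(Z^{(j)}))^2$. By (17) and Cauchy–Schwarz, each covariance equals $\kappa_{>\ell}(z\cdot Z^{(j)}/D)+O(d^{-\ell-1})$. By (14), the $\mu$-average of the reduction is $O(nd^{-\ell-1})=o(1)$. So (18) is an asymptotic lower bound on the risk of the active response.

We apply this in three ways.

- Taking $r=0$ gives $\liminf_d\mathcal E_d\ge\mathcal E^*$ for every assignment.
- For attainment in (a), let $r=\lfloor\iota D\rfloor$. Treat with probability $\pi$ independently of $\mathbf X$, set $U_i=X_i$ for $i\le r$, and draw the other components independently. Then $Z\in W$ and $\mathrm{MI}(\mathbf X;T)=\pi r\log2$.
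- For the converse in (b), split $[-\sqrt3,\sqrt3]$ into $d^{\ell+1}$ equal cells. Use the same assignment, but for $i\le r$ draw $U_i$ uniformly from the cell that contains $X_i$. Then (17) holds and $\mathrm{MI}(\mathbf X;T)=\pi r(\ell+1)\log d$. For a sufficiently small fixed $\iota>0$ this is at most $\varepsilon d\log d$, while the second sum in (18) is positive. □
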